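# Sign Locking under Power-Mean Aggregation: Exact Rates and a Step-Size Remedy for Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperPrism follows a local gradient step with a weighted power mean (WPM) of the neighbors' models. The map $w\mapsto w^p$ behind this mean is singular at zero, so we ask how a weight ever changes its sign. We show that the WPM turns gradient noise and data heterogeneity into a repulsion from zero, that of a Bessel process of dimension
$$\delta=1+(p-1)\left(m-1+H/\sigma^2\right).$$
Here $m$ is the number of devices, $\sigma^2$ is the noise variance, and $H$ is an explicit function of the heterogeneity and the communication links. If $\delta>2$, the best non-increasing step-size schedule has worst-case error $\Theta(T^{-2/\delta})$ after $T$ rounds, even for estimating a scalar mean. Thus the number of devices, the heterogeneity and the topology all enter the exponent of the rate. Raising the step size removes the obstruction: $\Theta(\log T)$ increases are necessary and sufficient for the rate $1/T$. Sufficiency extends to smooth strongly convex losses in any dimension, and to degrees chosen adaptively by each device.

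## 1 Introduction

Decentralized distributed machine learning (DML) alternates local training with aggregation over a changing network. To cope with non-IID data and unreliable links, Du et al. [1] proposed HyperPrism, which aggregates by a signed power mean of adaptive degree $p$.

That paper contains two updates. In its pipeline (Figure 1 and line 6 of Algorithm 1), a device takes an ordinary gradient step and then aggregates. In its analysis (Equation (6), also invoked in line 13), the gradient step is taken in the mirror space, with one fixed degree. We study the pipeline, which is what results from inserting the WPM into standard decentralized SGD.

Away from zero, nearby models have almost the same power mean and arithmetic mean. Near zero this fails at every scale, so shrinking the step size does not help. Yet a weight with the wrong sign must pass through zero. *What does this passage cost, and can the cost be avoided?* Our contributions are as follows.

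- We determine the exact rate for mean estimation under the best non-increasing schedule. It is $\Theta(T^{-2/\delta})$ for $\delta>2$, while for $\delta\le2$ there is no polynomial loss. With IID data, $\delta=1+(p-1)(m-1)$ on every admissible time-varying network.
- We prove that, for $\delta>2$, allowing $k$ increases of the step size improves the error by a factor $e^{-\Theta(k)}$, until it reaches order $1/T$.
- We give a schedule with $O(\log T)$ one-round spikes that attains $O(1/T)$ on smooth strongly convex losses, for arbitrary bounded adaptive degrees. A variant attains $O(T^{-1/2})$ on non-convex losses.

## 2 Related Work

**Non-linear Aggregation.** Linear decentralized SGD attains $\tilde O(1/T)$ on strongly convex losses over changing topologies [2]. The WPM with mirror steps is analyzed in [1, 3, 4]. The authors of [3] remark, without proof, that ordinary gradient steps would not reach the optimum. The closest work is by Kao and Subramanian [5]. They analyze the update studied here with exact gradients and smooth bi-Lipschitz maps, and find the same convergence factor as for linear aggregation. Their hypothesis excludes $w^p$, $p>1$, on any interval containing zero.

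**Signs and Step Sizes.** Sakai and Ichikawa [6] bound the number of sign flips in ordinary SGD, with a view to compression. No aggregation is involved there. Non-monotone schedules are familiar from warm restarts [7] and accelerated step sizes [8], and large steps can help to leave local minima [9]. Our loss has no spurious minimum, and the barrier comes from the aggregator.

**Processes with Vanishing Drift.** We use Lamperti's test functions for drifts of order $1/x$ [10], with the standard device of a corrector for a fast auxiliary variable (see [11] for related chains). The quantity $H$ is an asymptotic variance of the kind in [12]. The sum $\sum_t\eta_t^{\delta/2}$ in our lower bound is an analogue of the Dvoretzky–Erdős test [13].

*To our knowledge, the cost of the singularity at zero has not been quantified before, and no rate was known for ordinary gradient steps with the signed WPM.*

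## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

There are $m\ge2$ devices minimizing $F=\frac1m\sum_if_i$ on $\mathbb R^d$ from a common initial model. Let $h_p(u)=\operatorname{sgn}(u)|u|^p$, applied coordinatewise. Given stochastic gradients $g_i^t$, weight matrices $A_t=(a_{ij}^t)$ and deterministic step sizes $\eta_t\in(0,1]$, the update is
$$y_i^t=w_i^t-\eta_tg_i^t,\qquad w_i^{t+1}=h_p^{-1}\Big(\sum_ja_{ij}^t\,h_p(y_j^t)\Big).\tag{1}$$
A bar denotes the arithmetic mean over devices.

The degree is *fixed* if one $p\ge1$ is used throughout. It is *adaptive* if each device picks $p\in[1,P]$ for each coordinate and round, using anything observed so far. As in [5], the receiving device applies its own map to all incoming models.

### 3.2 Motivation

The following picture is heuristic and is not used in the proofs. Consider a scalar quadratic loss with minimizer $\theta$, and put $v=\sigma^2/(2m)$. For large $|x|$, the rescaled weight $x=\bar w/\eta$ behaves like the diffusion
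$$dx=\Big(\theta-\eta x+\frac{v(\delta-1)}x\Big)dt+\sqrt{2v}\,dW.$$
For $|\theta|\gg\sqrt\eta$, a weight with the wrong sign is held at $|x|\approx1/|\theta|$. If $\delta>2$, it needs about $|\theta|^{-\delta}$ rounds to cross zero, however small $\eta$ is. Sign errors with $|\theta|\lesssim T^{-1/\delta}$ therefore survive.

In the original units, a weight with the wrong sign lies at distance $\eta/|\theta|$ from zero, and one with the right sign lies at distance $|\theta|$. The geometric mean of these distances is $\sqrt\eta$. One step of that size can release the first weight without flipping the second, and it requires no knowledge of $\theta$.

## 4 The Design of the Spiked Schedule

An *epoch with base step $\eta$* consists of $\lceil\gamma/\eta\rceil$ rounds with step $\eta$, one round with step $S\sqrt\eta$, and $\lceil\gamma/\eta\rceil$ more rounds with step $\eta$. The constants $S,\gamma,\hat\eta,J$ are chosen in Sections 8.6 and 8.7.

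**Algorithm 1** Spiked schedule.

1. For stage $j=0,1,2,\dots$, set $\eta=2^{-j}\hat\eta$.
2. Run update (1) for $J$ epochs with base step $\eta$, then go to the next stage.

Stage $j$ lasts $\Theta(2^j)$ rounds, so the step size increases $O(\log T)$ times in $T$ rounds. No extra communication or memory is needed.

## 5 Analytical Results

### 5.1 Assumptions

**Assumption 5.1** (Connectivity). The matrices $A_t$ are deterministic and doubly stochastic, with positive diagonals. Their positive entries are at least $\zeta>0$. For some $B$, the union of their graphs over each window $[jB,(j+1)B)$ is strongly connected.

This assumption is in force throughout. The Metropolis weights of [1] satisfy it whenever the links are jointly connected over such windows.

**Assumption 5.2** (Smoothness and Overlap). Each $\nabla f_i$ is $L$-Lipschitz, and $F^*=\inf F>-\infty$. There are $G,q,g_0>0$ such that, given the past:

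- $\mathbb Eg_i^t=\nabla f_i(w_i^t)$, and the *deviations* $g_i^t-\nabla F(w_i^t)$ have sup-norm at most $G$.
- For each coordinate and each sign, with probability at least $q$, that coordinate of all $m$ deviations has that sign and modulus at least $2g_0$.

The second condition says that noise occasionally outweighs heterogeneity.

**Definition 5.3** (Mean Estimation). Here $d=1$, the degree is fixed, $w_i^0=0$, and
$$f_i(w)=\tfrac12(w-\theta-b_i)^2,\qquad g_i^t=w_i^t-\theta-b_i-\xi_i^t,\qquad \textstyle\sum_ib_i=0 .$$
The $\xi_i^t$ are independent and bounded, with mean zero, variance $\sigma^2>0$, and laws independent of $t$. Each $b_i+\xi_i^t$ takes both signs with positive probability, so Assumption 5.2 holds. Define
$$R_k(T)=\inf_{(\eta_t)}\ \sup_{|\theta|\le1}\ \mathbb E(\bar w^T-\theta)^2 .$$
The infimum is over schedules with $\eta_{t+1}>\eta_t$ for at most $k$ values of $t$. They may depend on $T$ and on all problem data except $\theta$.

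**Assumption 5.4** (Heterogeneity Energy). In mean estimation, put
$$\beta_t=b+A_t^\top b+A_t^\top A_{t+1}^\top b+\cdots,\qquad H_t=2\langle\beta_t,b\rangle-\|b\|^2 .$$
There is a number $H$ for which the partial sums of $H_t-H$ are bounded.

For IID data ($b=0$), this holds on every network, with $H=0$. For arbitrary $b$, it holds on every periodic network. A fixed symmetric matrix gives $H=b^\top(I+A)(I-A)^{-1}b$, with the inverse taken on $\mathbf1^\perp$. Section 8.2 shows that the series converges and that $H\ge0$. We set
$$\delta=1+(p-1)(m-1+H/\sigma^2).$$

### 5.2 Convergence under the Weighted Power Mean

Positive constants $c,C$ may depend on the fixed problem data, including $m,d,P$ and the network. They never depend on $T$, $k$, $\theta$ or the schedule. All proofs are in the Appendix.

**Theorem 5.5** (Sign Locking). *In mean estimation under Assumption 5.4, if $\delta>2$, then $R_k(T)\ge c^{k+1}T^{-2/\delta}$.*

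**Theorem 5.6** (Constant Step). *In mean estimation under Assumption 5.4, let $T\ge2$ and $\eta_t\equiv(\log T)^2/T$. For every $\delta$, all $|\theta|\le1$ and all $t\in[T/2,T]$,*
$$\mathbb E(\bar w^t-\theta)^2\le C\big(T^{-2/\delta}+(\log T)^4/T\big).$$

**Theorem 5.7** (Spikes). *Let Assumption 5.2 hold, and allow adaptive degrees.*

*(a) Suppose $\|\nabla F\|^2\ge2\lambda(F-F^*)$ for some $\lambda>0$, as holds for strongly convex $F$. Then Algorithm 1 gives $\mathbb EF(w_i^T)-F^*\le C/T$ for every device and every $T\ge1$. The same holds for $\bar w^T$.*

*(b) For general $F$ and large $T$, run epochs with base step $T^{-1/2}$ for $T$ rounds. The average of $\mathbb E\|\nabla F(\bar w^t)\|^2$ over the starts of the completed epochs is at most $CT^{-1/2}$.*

**Corollary 5.8** (Value of Raising the Step Size). *In the setting of Theorem 5.5,*
$$c\,e^{-Ck}\,T^{-2/\delta}\le R_k(T)\le C\big(e^{-ck}\,T^{-2/\delta}+T^{-1}\big).$$
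*In particular, $R_0(T)=\Theta(T^{-2/\delta})$, and $\Theta(\log T)$ increases are necessary and sufficient for the rate $1/T$.*

### 5.3 Comparison to Previous Work

Table 1: Guarantees for aggregation schemes.

| Work | Map | Gradient step | Loss | Error |
|---|---|---|---|---|
| [2] | linear | ordinary, stochastic | strongly convex | $\tilde O(1/T)$ |
| [1, 4] | fixed $h_p$ | mirror, exact | convex | $O(T^{-1/(p+1)})$ |
| [5] | smooth, bi-Lipschitz | ordinary, exact | strongly convex | geometric, down to $O(\eta^2)$ |
| Here, no increases | fixed $h_p$, $\delta>2$ | ordinary, stochastic | mean estimation | $\Theta(T^{-2/\delta})$ |
| Here, Algorithm 1 | adaptive $h_p$ | ordinary, stochastic | strongly convex | $O(1/T)$ |

Theorem 5.5 does not contradict [1]. It shows that the rate stated there does not transfer to the stochastic pipeline (1) when $\delta>2(p+1)$, for example when $p=3$ and $m\ge5$.

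## 6 Evaluation of the Exponent

Table 2 evaluates the formula for $\delta$; it reports no experiments. In the last row, $b=(\sigma,-\sigma)$, the noise is uniform, and the two devices aggregate with equal weights once every $B$ rounds. Then $\beta_t$ runs through $Bb,\dots,2b,b$, so $H=B\|b\|^2=2B\sigma^2$.

Table 2: The best rate without step-size increases.

| Data and links | $m$ | $p$ | $\delta$ | $R_0(T)$ |
|---|---|---|---|---|
| IID, any network | 2 | 2 | 2 | $\tilde O(1/T)$ |
| IID, any network | 2 | 3 | 3 | $\Theta(T^{-2/3})$ |
| IID, any network | 50 | 15 | 687 | $\Theta(T^{-2/687})$ |
| non-IID, link up every $B$ rounds | 2 | 2 | $2B+2$ | $\Theta(T^{-1/(B+1)})$ |

## 7 Conclusion

With ordinary gradient steps, power-mean aggregation makes sign changes the bottleneck of training once $\delta>2$. Logarithmically many step-size spikes remove it.

The rates are asymptotic in $T$. The constants are not optimized and can be very large in $m$, for instance through $1/q$. The lower bound concerns last iterates, deterministic schedules and a fixed degree. It does not cover iterate averaging or data-dependent step sizes.

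## 8 Appendix

### 8.1 Main Notations

For $y\in\mathbb R^m$, let $\operatorname{osc}y=\max y-\min y$ and $\Pi y=y-\bar y\mathbf1$. Vector inequalities are entrywise. Let $M_t:\mathbb R^m\to\mathbb R^m$ be the aggregation map of round $t$ for one coordinate.

The entries of $M_t(y)$ lie in $[\min y,\max y]$. For given degrees, $M_t$ is order-preserving, odd and positively homogeneous. By Jensen's inequality, $M_t(y)\ge A_ty$ when $y\ge0$.

In mean estimation,
$$w^{t+1}=M_t\big((1-\eta_t)w^t+\eta_tV_t\big),\qquad V_t=\theta\mathbf1+b+\xi^t .$$
Enlarge $G$ so that $\|V_t\|_\infty\le G$. Then $\|w^t\|_\infty\le G$. *Reflection*, meaning negation of $w,\theta,b,\xi$, preserves the dynamics, the assumptions and $\delta$.

A round is *favorable* if $b+\xi^t\ge2g_0\mathbf1$, which has probability at least $q$. If $\theta\ge-g_0$, a favorable round gives
$$\min w^{t+1}\ge(1-\eta_t)\min w^t+\eta_tg_0.\tag{2}$$

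### 8.2 Basic Estimates

**Lemma 8.1.** *The following hold uniformly over degrees in $[1,P]$.*

*(a) If $|y_j-x|\le r\le|x|/2$ for all $j$, and device $i$ uses degree $p$, then*
$$M_t(y)_i=(A_ty)_i+\frac{p-1}{2x}\Big(\sum_ja^t_{ij}y_j^2-(A_ty)_i^2\Big)+O(r^3/x^2).$$

*(b) The defect $e=\overline{M_t(y)}-\bar y$ satisfies $|e|\le\operatorname{osc}y$ and $|e|\,(|\bar y|+|\bar y+e|)\le C(\operatorname{osc}y)^2$.*

*(c) There is $\kappa\in(0,1)$ such that, if $u^{t+1}=M_t(\alpha_tu^t+r^t)$ with $\alpha_t\in[0,1]$, then*
$$\operatorname{osc}u^t\le C\kappa^{t-s}\operatorname{osc}u^s+C\sum_{j=s}^{t-1}\kappa^{t-j}\operatorname{osc}r^j .$$

*Proof.* (a) Write $y_j=x(1+u_j)$ and expand $(\sum_ja^t_{ij}(1+u_j)^p)^{1/p}$ to second order. Its third derivatives are uniformly bounded for $\|u\|_\infty\le1/2$.

(b) The first bound is clear. It implies the second when $|\bar y|\le2\operatorname{osc}y$. Otherwise use (a) with $x=\bar y$, together with $\overline{A_ty}=\bar y$.

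(c) We first prove a version of [1, Theorem 8.4] for real degrees. Let $l,u$ be the least and greatest values that device $i$ weights positively. Put $r=\max(|l|,|u|)$ and $M=M_t(y)_i$. Then
$$p\,r^{p-1}(M-l)\ge h_p(M)-h_p(l)\ge\zeta\big(h_p(u)-h_p(l)\big)\ge\tfrac\zeta2r^{p-1}(u-l).$$
So $M-l\ge\zeta'(u-l)$ with $\zeta'=\zeta/(2P)$. Symmetrically, $u-M\ge\zeta'(u-l)$.

Hence $M$ equals $\zeta'$ times the uniform average of the positively weighted values, plus $1-\zeta'$ times a point of $[l,u]$. Thus $M_t(y)=\tilde A_ty$ for a row-stochastic $\tilde A_t$, depending on $y$, whose entries are at least $\zeta'/m$ on the support of $A_t$.

By Assumption 5.1, a product of $2mB$ consecutive such matrices has all entries at least $(\zeta'/m)^{2mB}$. It therefore contracts $\operatorname{osc}$ by a fixed factor. Unrolling the recursion gives (c). □

Taking $p=1$ shows that products of the $A_t$ approach $\mathbf1\mathbf1^\top/m$ geometrically. So $\beta_t$ is well defined, bounded and orthogonal to $\mathbf1$, and $A_t^\top\beta_{t+1}=\beta_t-b$.

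To see that $H\ge0$, define the bounded sequence $z_0=0$, $z_{t+1}=A_t(z_t+b)$. Then
$$\|z_{t+1}\|^2-\|z_t\|^2\le2\langle z_t,b\rangle+\|b\|^2=H_t+2\langle\beta_t,z_t\rangle-2\langle\beta_{t+1},z_{t+1}\rangle .$$
Averaging over $t$ gives $H\ge0$, and hence $\delta\ge1$.

**Lemma 8.2** (Confinement). *In mean estimation, suppose $\eta/2\le\eta_r\le\eta\le1/2$ for $s\le r<t$, where $t-s\ge4\eta^{-1}\log(1/\eta)$. Then*
$$\operatorname{osc}w^t\le C\eta,\qquad \mathbb E\operatorname{dist}(\bar w^t,[-|\theta|,|\theta|])^2\le C\eta .$$

*Proof.* By Lemma 8.1(c), $\operatorname{osc}w^r$ and $\operatorname{osc}y^r$ are at most $C\eta$ in the second half of the interval.

Let $Q$ be the squared distance to $[-|\theta|,|\theta|]$. The distance is convex and vanishes at $\theta$, and $Q'$ is 2-Lipschitz. Therefore
$$\mathbb EQ(\bar y^r)\le(1-\eta/2)\,\mathbb EQ(\bar w^r)+C\eta^2 .$$
Since $Q(y)\le y^2$, Lemma 8.1(b) gives, in the second half,
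$$Q(\bar y^r+e)\le Q(\bar y^r)+2|\bar y^re|+e^2\le Q(\bar y^r)+C\eta^2 .$$
Iterate over the second half, starting from $Q\le G^2$. □

### 8.3 The Bessel Expansion

Let $v=\sigma^2/(2m)$. For $X\in\mathbb R^m$ with $\bar X>0$, define the corrected mean
$$Z_t(X)=\bar X+\frac{p-1}{2m\bar X}\,N_t(X),\qquad N_t(X)=\|\Pi X\|^2+2\langle\beta_t,X\rangle-\sum_{r<t}(H_r-H).$$

**Lemma 8.3.** *Given $D$ and $C_0$, the following holds for all large enough $K$. Suppose $\eta\in(0,1]$, $\operatorname{osc}X\le D$, $\eta\|X\|_\infty\le G$ and $\bar X\ge K$. Put $X'=M_t((1-\eta)X+V_t)$ and $z=Z_t(X)$. Suppose that, on $[1,\infty)$, $\psi'(u)$ is a constant multiple of $u^{1-\delta}e^{\varphi(u)}$, where $|u\varphi'|+|u^2\varphi''|\le C_0$. Then*
$$\mathbb E\psi(Z_{t+1}(X'))-\psi(z)=\psi'(z)\,\mathcal B,$$
*where*
$$\big|\mathcal B-\big(\theta-\eta z+v\varphi'(z)\big)\big|\le\tfrac14(|\theta|+\eta z)+\tfrac v2z^{-3/2}.\tag{3}$$

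*Proof.* Put $x=\bar X$ and $Y=(1-\eta)X+V_t$. All entries of $Y$ and $X'$ are $x+O(1)$. Lemma 8.1(a) gives $X'=A_tY+O(1/x)$. Summing it over devices and using double stochasticity,
$$\bar X'=\bar Y+\frac{p-1}{2mx}\big(\|\Pi Y\|^2-\|\Pi X'\|^2\big)+O(x^{-2}).$$
The term $\|\Pi X'\|^2$ cancels in the corrected mean. With $A_t^\top\beta_{t+1}=\beta_t-b$, we obtain
$$Z_{t+1}(X')=\bar Y+\frac{p-1}{2mx}\Big(\|\Pi Y\|^2+2\langle\beta_t-b,Y\rangle-\sum_{r\le t}(H_r-H)\Big)+O(x^{-2}).$$

Now $\Pi Y=\Pi X+b+\Pi\xi^t+O(\eta)$ and $\mathbb E\|\Pi\xi^t\|^2=(m-1)\sigma^2$. By the definition of $H_t$, the large parenthesis has expectation
$$N_t(X)+(m-1)\sigma^2+H+O(\eta).$$
Also $\bar Y=x+\theta-\eta x+\bar\xi^t$ and $z=x+O(1/x)$. So the increment $\Delta Z=Z_{t+1}(X')-z$ is bounded, and
$$\mathbb E\Delta Z=\theta-\eta z+\frac{v(\delta-1)}z+O\Big(\frac1{z^2}+\frac\eta z\Big),\qquad\mathbb E(\Delta Z)^2=2v+O\Big(\frac1z+|\theta|+\eta z\Big).$$

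We have $\psi''/\psi'=(1-\delta)/z+\varphi'$. Within bounded distance of $z$, we have $|\psi'''|\le C|\psi'(z)|/z^2$. In Taylor's formula the two terms containing $\delta-1$ cancel, leaving
$$\mathcal B=\theta-\eta z+v\varphi'(z)+O\big(z^{-2}+(|\theta|+\eta z)/z\big).$$
This gives (3) for large $K$. □

Below, $D$ is supplied by Lemmas 8.1(c) and 8.2, and one $C_0$ serves for all five test functions. Neither depends on $K$. We fix a large $K\ge D+2G$ such that $|Z_t(X)-\bar X|\le1$ for $\bar X\ge K/2$, and such that a step $X\mapsto X'$ moves the mean by at most $K/2$.

### 8.4 Proof of Theorem 5.5

Let $\delta>2$. We take $\theta=-\mu$, where $\mu=(\varepsilon/(8T))^{1/\delta}$ and $\varepsilon$ is a small constant fixed in Lemma 8.4. In particular, $\mu\le\min(g_0,1)$. The event $w^t\ge0$ means that all devices are on the wrong side of zero.

Fix a *phase*: an interval of at most $T$ rounds, ending at time $N$, on which $\eta_t$ is non-increasing. For $\nu>0$ define
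$$\chi_\nu(u)=u^{-1/2}+\frac{45}{v(1+\nu u)},\qquad\psi_\nu^\pm(z)=\int_z^\infty u^{1-\delta}e^{\pm\chi_\nu(u)}\,du .$$
Both $\psi_\nu^\pm$ lie between $cz^{2-\delta}$ and $Cz^{2-\delta}$, uniformly in $\nu$.

**Lemma 8.4** (Locking). *For small enough $\varepsilon$, the following holds. If $w^s\ge0$ at a time $s$ of the phase, and $\sum_{t=s}^{N-1}\eta_t^{\delta/2}\le\varepsilon$, then with conditional probability at least $c$ we have $w^t\ge0$ for all $s\le t\le N$.*

*Proof.* We choose a large $K'$, then $n=\lceil2K'/g_0\rceil\ge2$, and then $\varepsilon$ so small that $\eta_t\le1/n$ for $t\ge s$.

With probability at least $q^n$, the next $n$ rounds of the phase are favorable. If $s+n\ge N$, we are done. Otherwise put $s'=s+n$. By (2),
$$\min w^{s'}\ge g_0\big(1-(1-\eta_{s'})^n\big)\ge K'\eta_{s'} .$$

*Comparison.* Define $U_{s'}=K'\mathbf1$, $\tilde\eta_{s'}=\eta_{s'}$, and
$$U_{t+1}=M_t((1-\eta_t)U_t+V_t),\qquad\tilde\eta_{t+1}=(\tilde\eta_t+\eta_t)/2 .$$
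By induction, $\tilde\eta_t\ge\eta_t$ and $\eta_t\|U_t\|_\infty\le G$. Lemma 8.1(c) gives $\operatorname{osc}U_t\le D$. While $\bar U_t>K$, we have $U_t\ge2G\mathbf1$, so
$$(1-\eta_t)\tilde\eta_tU_t+\eta_tV_t-\tilde\eta_{t+1}\big((1-\eta_t)U_t+V_t\big)=\frac{\tilde\eta_t-\eta_t}2\big((1-\eta_t)U_t-V_t\big)\ge0 .$$
Monotonicity and homogeneity of $M_t$ now give $w^t\ge\tilde\eta_tU_t\ge0$, for as long as $\bar U$ stays above $K$.

*Survival.* Put $\nu=\nu_t=\max(\sqrt{\eta_t},\mu)$ and apply Lemma 8.3 to $\psi^-_\nu$. It gives
$$\mathcal B\ge-\tfrac54(\nu+\nu^2z)+\frac{45\nu}{(1+\nu z)^2}.$$
This is nonnegative if $\nu z\le1$, and at least $-3\nu^2z$ otherwise. So the expected increase of $\psi_\nu^-$ is at most $3\nu^\delta$.

Replacing $\nu_t$ by a smaller value only lowers $\psi^-$. Also $\sum_t\nu_t^\delta\le2\varepsilon$. By optional stopping, the probability that $\bar U$ falls to $K$ by time $N$ is at most $C((K')^{2-\delta}+\varepsilon)$. This is at most $1/2$ for large $K'$ and small $\varepsilon$. □

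Put $\omega=(\delta-2)/4$. A *block at scale $\eta$* is an interval of $n$ rounds of the phase with $\eta/2<\eta_t\le\eta$. It is *long* if $n\ge\eta^{-1-\omega}$. Let $t_0$ and $t_1$ lie $\lfloor n/3\rfloor$ and $2\lfloor n/3\rfloor$ rounds after its start. Let $\tau$ be the first $t\ge t_0$ with $\bar w^t\ge-K\eta_t$.

**Lemma 8.5** (Return). *For a long block with $\eta\ge\mu^2$ and $\eta$ small enough, either $\mathbb P(\tau\le t_1)\ge1/4$, or*
$$\mathbb P(t_0<\tau\le t_1)\ge c\,n\eta^{\delta/2}-C\eta^\omega .$$

*Proof.* Assume $\mathbb P(\tau\le t_1)<1/4$. Put $X_t=-w^t/\eta_t$ and $\nu=\sqrt\eta$, and write $Z_t=Z_t(X_t)$ for the reflected problem. By Lemma 8.2, $\operatorname{osc}X_t\le D$ and $\mathbb E\bar X_t^2\le C/\eta$ on $[t_0,t_1]$. By Markov's inequality,
$$\mathbb P(\tau>t,\ Z_t\le C/\nu)\ge1/2\qquad(t_0\le t<t_1).\tag{4}$$

We have $X_{t+1}=\rho_tX'$. Here $X'$ is the step of Lemma 8.3 with parameter $+\mu$, and $\rho_t=\eta_t/\eta_{t+1}\ge1$ satisfies $\prod_t\rho_t\le2$. Directly from the definition,
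$$Z_{t+1}(\rho_tX')-Z_{t+1}(X')=(\rho_t-1)\big(\bar X'+O(1/\bar X')\big).$$
Hence, before $\tau$,
$$Z_{t+1}(X')\le Z_{t+1}\le\rho_t^2\,Z_{t+1}(X').\tag{5}$$

*An upper estimate.* Take $\psi=z^{-2\omega}$, for which $\varphi=2\omega\log z$. For large $K$, (3) gives $\mathcal B\ge-2\eta z+\omega v/z$. By (5), before $\tau$ and conditionally on the past,
$$\mathbb E_tZ_{t+1}^{-2\omega}\le Z_t^{-2\omega}\big(1+4\omega\eta-2\omega^2vZ_t^{-2}\big)\le(1-\eta)Z_t^{-2\omega}+C\eta^{1+\omega}.$$
The last step holds because $(1+4\omega)\eta>2\omega^2vZ_t^{-2}$ forces $Z_t\ge c/\nu$. Since the block is long and $\delta-2=4\omega$,
$$\mathbb E[Z_{t_1}^{2-\delta};\tau>t_1]\le\mathbb E[Z_{t_1}^{-2\omega};\tau>t_1]\le C\eta^\omega.\tag{6}$$

*A lower estimate.* Take $\psi=\psi_\nu^+$. Since $\mu\le\nu$ and $\eta_t\ge\nu^2/2$,
$$\mathcal B\le\tfrac54\nu-\tfrac38\nu^2z-\frac{45\nu}{(1+\nu z)^2}\le-\tfrac18\nu^2z .$$
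For the second inequality, check $\nu z\le5$ and $\nu z\ge5$ separately. Using (5) and $|z\psi'|\le C\psi$, before $\tau$ we get
$$\rho_t^{C}\,\mathbb E_t\psi(Z_{t+1})\ge\psi(Z_t)+c\eta Z_t^{2-\delta}.$$
Multiply by $\prod_{r=t_0}^{t-1}\rho_r^C\in[1,2^C]$ and sum up to $\tau\wedge t_1$. By (4) and (6),
$$c\,n\eta^{\delta/2}\le\mathbb E[\psi(Z_{\tau\wedge t_1});\tau>t_0]\le C\,\mathbb P(t_0<\tau\le t_1)+C\eta^\omega.\qquad\square$$

**Main line of reasoning.** We claim that if $w\ge0$ at the start of the phase, then $\mathbb P(w^N\ge0)\ge c$. Let $s$ be the first time in the phase, possibly $N$, with $\sum_{t=s}^{N-1}\eta_t^{\delta/2}\le\varepsilon$. Let $\eta_*$ be a small constant, chosen after $\varepsilon$.

*Case 1: $s$ is the start of the phase.* Apply Lemma 8.4.

*Case 2: $\eta_{s-1}\ge\eta_*$.* All steps of the phase before $s$ are at least $\eta_*$. Require the last $\lceil G/(\eta_*g_0)\rceil$ of these rounds to be favorable, or all of them if there are fewer. This has probability at least $c$, and (2) gives $w^s\ge0$. Apply Lemma 8.4.

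*Case 3: $\eta_{s-1}<\eta_*$.* By minimality of $s$, $\sum_{t=s}^{N-1}\eta_t^{\delta/2}\ge\varepsilon/2$. Split $[s,N)$ into blocks at the scales $\eta=2^{-j}$. Blocks with $\eta<\mu^2$ contribute at most $T\mu^\delta=\varepsilon/8$ to the sum. A block that is not long contributes at most $\eta^\omega$, so these blocks together contribute at most $C\eta_*^\omega\le\varepsilon/8$. The remaining blocks therefore satisfy
$$\sum n\eta^{\delta/2}\ge\varepsilon/4 .$$

Consider a remaining block. On $\{\tau\le t_1\}$ we have $\min w^\tau\ge-(K+D)\eta$. By (2), a bounded number of favorable rounds, which fit inside the block, make $w\ge0$. By Lemma 8.4, with conditional probability at least $c$, we then have $w^t\ge0$ from the end of the block until $N$.

If some block satisfies the first alternative of Lemma 8.5, the claim follows. Otherwise consider, for each block, the event that $\bar w^{t_0}<0$ and that $w^t\ge0$ from the end of the block until $N$. These events are disjoint, and $\tau>t_0$ implies $\bar w^{t_0}<0$. Hence
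$$\mathbb P(w^N\ge0)\ge c\sum\big(c\,n\eta^{\delta/2}-C\eta^\omega\big)\ge c\big(c\varepsilon/4-C\eta_*^\omega\big).$$
This is a positive constant for small $\eta_*$, which proves the claim.

A schedule with at most $k$ increases consists of at most $k+1$ phases. Since $w^0=0$, conditioning on successive phases gives $\mathbb P(w^T\ge0)\ge c^{k+1}$. On this event, $(\bar w^T-\theta)^2\ge\mu^2\ge cT^{-2/\delta}$. □

### 8.5 Proof of Theorem 5.6

We may assume that $T$ is large and, by reflection, that $\theta\ge0$. Write $\eta=(\log T)^2/T$, and let $Q$ be the squared distance from $\bar w^t$ to $[-\theta,\theta]$. Lemma 8.2 gives $\mathbb EQ\le C\eta$, and always
$$(\bar w^t-\theta)^2\le8\theta^2+2Q.\tag{7}$$
So we may assume $\theta\ge\max\{T^{-1/\delta},\,2(\log T)^2/\sqrt T\}$.

Put $X_r=w^r/\eta$, $x_r=\bar X_r$ and $\ell=(\log T)^2/\theta$. Then $\operatorname{osc}X_r\le D$ and $\eta\ell\le\theta/4$. Let $\tau$ now be the first time that $x_r\ge\ell$. When $x_r\ge K$, all values being aggregated are nonnegative, so
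$$x_{r+1}\ge(1-\eta)x_r+\theta+\bar\xi^r.\tag{8}$$

**Reaching $\ell$.** Divide time into cycles. A cycle starts with $|x|\le K$, runs for $n_1$ rounds, and then continues until $|x|\le K$ or $x\ge\ell$. The latter outcome is a *success*. By (2), the constant $n_1$ can be chosen so that $n_1$ favorable rounds give $x\ge K+4$. In all cases, $|x|\le C$ after these rounds. Put $\alpha=1/(8v\delta)$.

*Time on the negative side.* Apply Lemma 8.3 to $-X$, with parameter $-\theta$, and
$$\psi(z)=\int_1^zu^{1-\delta}e^{\varphi(u)}du,\qquad\varphi(u)=u^{-1/2}+(\delta-1)\log(1+\alpha\theta u).$$
Then $\mathcal B\le-\theta/2$ and $\psi'\ge(\alpha\theta)^{\delta-1}$. So the nonnegative function $\psi$, initially bounded, decreases in expectation by at least $c\theta^\delta$ per round. This part of a cycle has expected length at most $C\theta^{-\delta}$.

*Time on the positive side.* By (8), the drift on $(K,\ell)$ is at least $\theta/2$. This part has expected length at most $C(1+\ell\pi)/\theta$, where $\pi$ is the conditional success probability of the cycle.

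*Number of cycles.* On the positive side take
$$\psi(z)=\int_{K+1}^zu^{1-\delta}e^{\varphi(u)}du,\qquad\varphi(u)=-u^{-1/2}-2\log(1+\alpha\theta u).$$
For $z\le\ell+1$ we get $\mathcal B\ge\theta/2-\frac54\eta z\ge0$. So $\psi$ of the corrected mean is a submartingale until the cycle ends. After $n_1$ favorable rounds it is at least $\psi(K+3)\ge c$. At a failure it is at most $0$. It never exceeds
$$I=\int_1^\infty\frac{u^{1-\delta}\,du}{(1+\alpha\theta u)^2}\le\begin{cases}C,&\delta>2,\\ C\theta^{\delta-2}\log(2/\theta),&1\le\delta\le2.\end{cases}$$
Hence $\pi\ge c/I$, and the expected number of cycles up to the first success is at most $CI$.

The expected sum of $\pi$ over these cycles is one. Since $\theta^{-1}\le\theta^{-\delta}$, we obtain $\mathbb E\tau\le C(I\theta^{-\delta}+\ell/\theta)$. Markov's inequality and the lower bound on $\theta$ give
$$\theta^2\,\mathbb P(\tau>T/4)\le C\big(T^{-2/\delta}+(\log T)^2/T\big).\tag{9}$$

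**Staying positive.** Define $u_0=\ell$ and $u_{n+1}=(1-\eta)u_n+\theta+\bar\xi^{\tau+n}$. Put $s_n=\sum_{r<n}(1-\eta)^r$. Then $\mathbb Eu_n\ge\ell+\theta s_n/2$, and the squared noise coefficients sum to at most $s_n$. By Hoeffding's inequality,
$$\mathbb P(u_n<\ell/2)\le\exp\big(-c(\ell+\theta s_n)^2/s_n\big)\le e^{-c\ell\theta}=e^{-c(\log T)^2}.$$

Suppose that $\tau\le T/4$ and that $u_n\ge\ell/2$ for all $n\le T$. Then (8) gives $x_{\tau+n}\ge u_n$, and so
$$(\bar w^t-\theta)^2\le Q+(\eta u_{t-\tau}-\theta)^2 .$$
The sequence $(u_n)$ is independent of $\tau$, and for $n\ge T/4$,
$$\mathbb E(\eta u_n-\theta)^2\le(1-\eta)^{2n}+C\eta\le C\eta .$$
On the complementary event, use (7), (9) and a union bound over $n\le T$. □

### 8.6 Progress in One Epoch

**Lemma 8.6.** *Let Assumption 5.2 hold, with adaptive degrees. For suitable $S$ and $\gamma$, consider an epoch with base step $\eta$, occupying rounds $0,\dots,2n$. Suppose that all steps up to its end are below a small enough constant. Suppose also that the $\lceil\eta^{-1/2}\rceil$ steps before it, as far as they exist, are at most $2\eta$. Put $\varrho=\|\nabla F(\bar w^0)\|$ and $\Delta=\max_{i,\,0\le t\le2n+1}\|w_i^t-\bar w^0\|$. Then, given the past,*
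$$\mathbb EF(\bar w^{2n+1})\le F(\bar w^0)-c\varrho^2+C\eta,\qquad\mathbb E\Delta^2\le C(\varrho^2+\eta).$$

*Proof.* Write $\nu=\sqrt\eta$. In this proof, $C$ is independent of $S$ and of $\gamma\le1$, while $C_S$ may depend on $S$. The bound on the steps is chosen last. In particular, we may assume that $2\nu\le\gamma/2$ and that the steps of the epoch sum to at most $3\gamma$.

*Step 1: disagreement.* While every coordinate of the models has oscillation at most 1, every coordinate of the gradients has oscillation at most $2G+L\sqrt d$. For small steps, Lemma 8.1(c) shows by induction that this persists. It also shows that each coordinate of $w^t$ and $y^t$ has oscillation at most $C\sum_{r\le t}\kappa^{t-r}\eta_r$. For $w^t$, the term $r=t$ can be omitted.

Call a round *calm* unless it is the spike or one of the $\lceil1/\nu\rceil$ rounds after it. Since $\kappa^{1/\nu}\le C\eta$, the oscillations in calm rounds are at most $C\eta$. The squared oscillations of $y^t$ sum to at most $C\eta$ over calm rounds, and to at most $C_S\eta$ over the epoch.

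*Step 2: motion away from zero.* Fix a coordinate $l$, oriented so that $\mu=-\partial_lF(\bar w^0)\ge0$. Let $x_t$ be this coordinate of $\bar w^t$. Then
$$x_{t+1}=x_t+\eta_td_t+\eta_t\epsilon_t+e_t,\qquad d_t=-\frac1m\sum_i\partial_lf_i(w_i^t).$$
Here $|d_t-\mu|\le L\Delta$, the $\epsilon_t$ are martingale differences bounded by $2G$, and $e_t$ is the defect.

Let $W$ be the largest absolute sum of the $\eta_t\epsilon_t$ over any subinterval and coordinate, omitting the spike. Doob's inequality gives $\mathbb EW^2\le C\eta$.

Suppose $|x_r|\ge\nu$ for all $s<r<t$. By Lemma 8.1(b), $|e_r|\le C(\operatorname{osc}y^r)^2/\nu$ for $s\le r<t-1$, and $|e_{t-1}|\le\operatorname{osc}y^{t-1}$. Therefore
$$\Big|x_t-x_s-\sum_{r=s}^{t-1}\eta_rd_r\Big|\le\mathcal E:=W+C_S\nu.\tag{10}$$
If these rounds are all calm, $\mathcal E$ can be replaced by $\mathcal E_0=W+C\nu$. Enlarge $C_S$ so that $\mathcal E$ exceeds $\nu$ and all oscillations in the epoch.

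Split an arbitrary interval at its first and last visits to $(-\nu,\nu)$, and apply (10) to the outer pieces. This gives
$$x_t-x_s\ge-3\gamma L\Delta-4\mathcal E,\qquad|x_t-x_s|\le3\gamma(\varrho+L\Delta)+4\mathcal E.\tag{11}$$
For $\gamma\le1/(24dL)$, applying the second bound to all coordinates yields
$$\Delta\le6\sqrt d\,\gamma\varrho+10\sqrt d\,\mathcal E.\tag{12}$$
This proves the bound on $\mathbb E\Delta^2$.

*Step 3: the spike.* Choose $l$ with $\mu\ge\varrho/\sqrt d$. Let $\mathcal G$ be the event that $W\le C\nu$ and that, at the spike, coordinate $l$ of every deviation is at most $-2g_0$. For large $C$, $\mathbb P(\mathcal G)\ge q/2$.

Assume first that $\varrho\ge C_S\nu$ with $C_S$ large. On $\mathcal G$, (12) gives $L\Delta\le\mu/2$. Thus $d_t\ge\mu/2$ and $\partial_lF(w_i^t)\le0$ throughout the epoch. There are two cases on $\mathcal G$.

If $x_1,\dots,x_n$ avoid $(-\nu,\nu)$, then (10) gives $x_n-x_0\ge\gamma\mu/2-\mathcal E$.

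Otherwise, applying (10) from the last visit gives $x_n\ge-\nu-\mathcal E_0$. So every device has coordinate $l$ at least $-C\nu$. After the spike, every device has it at least $(2g_0S-C)\nu$. The next $\lceil1/\nu\rceil$ rounds lower this minimum by at most $2G\nu$.

Choose $S$ so large that $x\ge\nu+\mathcal E_0$ at the end of those rounds. This is possible because $\mathcal E_0\le C\nu$ on $\mathcal G$, with $C$ independent of $S$. By induction with (10), $x$ stays at least $\nu$ for the rest of the epoch. The remaining steps sum to at least $\gamma/2$, so $x$ gains at least $\gamma\mu/4-\mathcal E$ there.

In either case, applying (11) to the other part of the epoch gives, on $\mathcal G$,
$$x_{2n+1}-x_0\ge\gamma\mu/4-3\gamma L\Delta-5\mathcal E .$$

*Step 4: descent.* Use (11) for the other coordinates, and for coordinate $l$ off $\mathcal G$. By smoothness,
$$F(\bar w^{2n+1})-F(\bar w^0)\le-\frac{\gamma\varrho^2}{4d}\mathbf1_{\mathcal G}+\sqrt d\,\varrho\,(3\gamma L\Delta+5\mathcal E)+\frac L2\Delta^2 .$$
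By (12), the expectation is at most
$$-\frac{q\gamma}{8d}\varrho^2+C\gamma^2\varrho^2+C_S(\varrho\nu+\eta).$$
Choose $\gamma$ small, and apply Young's inequality to $\varrho\nu$.

If instead $\varrho<C_S\nu$, the same estimate holds without its negative term. It is then $O(\eta)$. Since $\varrho^2=O(\eta)$, this also gives the claim. □

### 8.7 Proofs of Theorem 5.7 and Corollary 5.8

*Proof of Theorem 5.7.* (a) For small $\hat\eta$, every epoch of Algorithm 1 meets the hypotheses of Lemma 8.6. Since $\varrho^2\ge2\lambda(F(\bar w^0)-F^*)$, an epoch multiplies the expected optimality gap by at most $1-c$ and adds at most $C\eta$.

Choose $J$ with $(1-c)^J\le1/4$. The expected gap $\Gamma_j$ at the start of stage $j$ satisfies $\Gamma_{j+1}\le\Gamma_j/4+C2^{-j}$. Hence the expected gap is at most $C2^{-j}$ at the start of every epoch of stage $j$.

Inside an epoch, $F(w_i^t)$ and $F(\bar w^t)$ are at most $F(\bar w^0)+\varrho\Delta+L\Delta^2/2$. Since $\varrho^2\le2L(F(\bar w^0)-F^*)$, the bound on $\mathbb E\Delta^2$ extends the estimate $C2^{-j}$ to the whole stage. Stage $j$ ends by round $C2^j$.

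(b) Sum the descent inequality of Lemma 8.6 over the $\Theta(\sqrt T)$ completed epochs, and divide by their number. □

*Proof of Corollary 5.8.* The lower bound is Theorem 5.5. For the upper bound, we may assume that $T$ is large. If $k\ge C_1\log T$ for a suitable $C_1$, use Theorem 5.7(a).

Otherwise let $\eta=(\log T)^2/T$. Then $k$ epochs with base step $\eta$ occupy at most $T/2$ rounds. Place them last, and use the constant step $\eta$ before them. Since $\delta>2$, Theorem 5.6 and Lemma 8.6 give
$$R_k(T)\le C(1-c)^kT^{-2/\delta}+C(\log T)^2/T .$$
Choose $c'>0$ with $c'C_1<1-2/\delta$. The last term is then at most $Ce^{-c'k}T^{-2/\delta}$, which proves the upper bound.

Finally, if $R_k(T)\le C/T$, the lower bound forces $k\ge c\log T-C$. □
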